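# The Cost of Neglected Directions in Learning with Linear Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner with high-dimensional features can explore only a few directions and has to neglect the others. We ask what this costs in the linear contextual bandit problem with $T$ trials, $K$ alternatives, and an arbitrary fixed sequence of feature vectors $z_i(t)$. We give a deterministic algorithm whose regret is, with high probability and up to factors polylogarithmic in $T$ and $K$, at most

$$\min_{V}\Big\{\sqrt{T\dim V}+\max_{y\perp V,\ \|y\|\le1}\ \sum_{t=1}^T\max_i|y\cdot z_i(t)|\Big\}.$$

The minimum is over all subspaces. Thus the neglected directions cost only what they could be worth to a single weight vector. Earlier bounds either take the worst $y$ separately in each trial, or multiply the second term by $\sqrt{\dim V}$ or $\sqrt K$.

The bound depends only on the Kolmogorov widths of the set of signed sums of feature vectors. For every symmetric convex body, it is optimal up to logarithmic factors over the feature sequences whose signed sums lie in that body. The algorithm runs in polynomial time except for its search for a subspace.

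**Keywords:** Online Learning, Contextual Bandits, Linear Value Function, Kolmogorov Width, Misspecification

## 1. Introduction

We study a learner who repeatedly chooses among alternatives whose expected rewards are linear in their feature vectors. Exploring $k$ directions of the feature space for $T$ trials costs a regret of about $\sqrt{kT}$. If the dimension is large, most directions must therefore remain unexplored. They can do harm in two ways. They contribute to the rewards of the current alternatives, and they distort what the learner has inferred about the explored directions.

The algorithm LinRel of Auer (2002) makes this division explicit. It splits each feature vector into a part $u$, whose value it estimates, and a part $v$, which it neglects. For the neglected part it adds $\|v\|$ to the confidence width. This guards against a weight vector that points along $v$. But there is only one weight vector, and it cannot point along the neglected parts of all trials at once. If these parts are $T$ orthonormal vectors, their lengths add up to $T$, while their total value is at most $\sqrt T$.

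We ask whether the worst case over the weight vector can be moved outside the sum over the trials. Results on misspecified linear models suggest that it cannot, since errors outside a $k$-dimensional model may be amplified by a factor of about $\sqrt k$. We show that it can, with only logarithmic losses, and that the learner need not be told which directions to neglect. Our confidence intervals may be wrong in any single trial. We prove that the amounts by which they are wrong have a small sum.

Section 2 defines the model and reviews earlier bounds. Section 3 gives the algorithm and its analysis, and Section 4 gives the matching lower bound. In Section 5 we evaluate the bound and compare it with the earlier ones.

## 2. Earlier Ways of Paying for Neglected Directions

We use the model of associative reinforcement learning with linear value functions (Abe and Long, 1999, Auer, 2002). In trial $t=1,\dots,T$ the learner sees $z_1(t),\dots,z_K(t)\in\mathbf R^d$, chooses an alternative $i(t)$, and observes its reward. The rewards $x_i(t)\in[-1,1]$ are independent with means $f\cdot z_i(t)$, where $f$ is unknown. We assume $\|f\|\le1$ and $\|z_i(t)\|\le1$ in the Euclidean norm. The feature vectors are arbitrary but fixed before the first trial. The regret is

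$$\bar B(T)=\sum_{t=1}^T\Big(\max_i f\cdot z_i(t)-f\cdot z_{i(t)}(t)\Big).$$

SupLinRel (Auer, 2002) has regret $\tilde O(\sqrt{dT})$. Chu et al. (2011) replaced its split of the feature vectors by ridge regression, and Li et al. (2019) sharpened the logarithmic factors. For large $d$ there are three main approaches.

The first replaces $d$ by the information gain (Valko et al., 2013), which for a given feature sequence we define as

$$\gamma=\max_{i_1,\dots,i_T}\ln\det\Big(I+\sum_t z_{i_t}(t)z_{i_t}(t)'\Big).$$

Here a prime denotes the transpose. Up to a logarithmic factor, $\gamma$ equals

$$\min_V\Big\{\dim V+\sum_t\max_i\operatorname{dist}(z_i(t),V)^2\Big\}\tag{1}$$

(see Appendix A). So the neglected parts are still charged by their lengths, one trial at a time.

The second approach reduces the problem to online regression (Abe and Long, 1999, Abe et al., 2003, Foster and Rakhlin, 2020). It gives bounds such as $O(K^{1/2}T^{3/4})$ that do not involve $d$, at the price of a factor $\sqrt K$.

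The third fixes a $k$-dimensional model and regards the rest as misspecification. An error of size $\varepsilon$ then costs $\tilde O(\sqrt k\,\varepsilon T)$ (Lattimore et al., 2020, Foster et al., 2020, Takemura et al., 2021) or $O(\sqrt K\,\varepsilon T)$ (Foster and Rakhlin, 2020). For arbitrary errors and many alternatives, such amplification is unavoidable (Du et al., 2020, Lattimore et al., 2020). We escape this lower bound because our errors are linear in a vector from a Euclidean ball, and we measure their size over the whole ball.

## 3. A Regret Bound in Terms of Kolmogorov Widths

Let $\mathcal Z(t)=\{z_1(t),\dots,z_K(t)\}$. For a set $\mathcal T$ of trials, the *signed sums* are

$$C(\mathcal T)=\Big\{\sum_{t\in\mathcal T}\epsilon_tz_t:\ z_t\in\mathcal Z(t),\ \epsilon_t\in\{-1,0,1\}\Big\},$$

and we write $C=C(\{1,\dots,T\})$. For this or any other compact set $C$ we define the Kolmogorov widths $D_k$ and the quantity $\Phi$ by

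$$D_k(C)=\min_{\dim V\le k}\ \max_{g\in C}\operatorname{dist}(g,V),\qquad \Phi(C)=\min_{k\ge0}\big\{\sqrt{kT}+D_k(C)\big\}.$$

For the signed sums we have

$$\max_{g\in C}\operatorname{dist}(g,V)=\max_{y\perp V,\ \|y\|\le1}\ \sum_t\max_{z\in\mathcal Z(t)}|y\cdot z|,\tag{2}$$

so $\Phi(C)$ is the expression in the abstract. A related set, the expected feature vectors of policies, was used by Hanna et al. (2023) for identically distributed trials.

Throughout, $T\ge2$, $0<\delta<1$, and

$$L=\lceil\log_2(T+1)\rceil\ge2,\qquad \alpha=\sqrt2+\sqrt{2\ln(2KTL/\delta)}.$$

### 3.1 The Algorithm

The algorithm has three parts. Split (Figure 1) decides which directions are explored. It enlarges a subspace $V$ whenever some signed sum is far from it. Similar greedy rules are used for reduced bases (DeVore et al., 2013) and for online principal component analysis (Karnin and Liberty, 2015). We run the rule at $L$ scales at once. This prevents the neglected parts of different periods from adding up to much more than those of a single period.

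---

**Algorithm Split**

**Initialization:** $V=\{0\}$, and $t_q=n_q=0$ for each scale $q\in\{1,2,4,\dots,2^{L-1}\}$.

**In trial $t$:**

1. For each scale $q$:

   (a) While $n_q<q$ and some $g\in C(\{t_q+1,\dots,t\})$ has $\operatorname{dist}(g,V)>\sqrt{qT}$, replace $V$ by the span of $V$ and $g$, and increase $n_q$ by one.

   (b) If $n_q=q$, *close the block* $\{t_q+1,\dots,t\}$ by setting $t_q=t$ and $n_q=0$.

2. Let $Q(t)$ be the orthogonal projection onto $V^\perp$. Split each $z\in\mathcal Z(t)$ into $v=Q(t)z$ and $u=z-v$. This split is never revised.

*Figure 1: Algorithm Split*

---

Estimate (Figure 2) estimates $f\cdot z$ from stored observations. Least squares on the parts $u$ alone would expose us to amplification, while confidence intervals for the whole vector would lead back to $\gamma$. We use instead a telescoping sum of ridge estimates. In each term we first remove from $u$ what can be predicted from $v$ at the same level of regularization, as in the partial regression of Frisch and Waugh (1933).

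---

**Algorithm Estimate**

**Inputs:** Stored triples $(u_\tau,v_\tau,x_\tau)$, $\tau\in\Psi$, and a new pair $(u,v)$.

1. Let $U$ and $Y$ have columns $u_\tau$ and $v_\tau$, and let $x=(x_\tau)$. Set $Z=\binom UY$, $G=ZZ'$, $J_1=(I\ \ 0)$ and $J_2=(0\ \ I)$.

2. For $l=0,\dots,L$, with $\lambda_l=4^l$, compute
$$\hat f_l=J_1(\lambda_lI+G)^{-1}Zx,\qquad R_l=(\lambda_lI+YY')^{-1}YU',$$
$$\bar u_l=u-R_l'v,\qquad \sigma_l=\big(\bar u_l'J_1(\lambda_lI+G)^{-1}J_1'\bar u_l\big)^{1/2}.$$

3. Return
$$\mathrm{est}=\sum_{l=0}^{L-1}\bar u_l\cdot(\hat f_l-\hat f_{l+1}),\qquad \mathrm{width}=\alpha\sum_{l=0}^{L-1}\sigma_l.$$

*Figure 2: Algorithm Estimate*

---

The master algorithm SupSplit (Figure 3) passes the alternatives through stages that keep separate data. This device for obtaining independent observations is taken from SupLinRel (Auer, 2002).

---

**Algorithm SupSplit**

**Parameters:** $\delta$ and $T$.

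**Initialization:** $\Psi^{(1)}=\dots=\Psi^{(L)}=\emptyset$.

**In trial $t$:**

1. Run Split and set $A_1=\{1,\dots,K\}$.

2. For $s=1,\dots,L$:

   (a) For each $i\in A_s$ compute $\mathrm{est}_i$ and $\mathrm{width}_i$ by Estimate, from the data of $\Psi^{(s)}$ and the split of $z_i(t)$.

   (b) If $\mathrm{width}_i>2^{-s}$ for some $i\in A_s$, choose the first such $i$. Add $t$ to $\Psi^{(s)}$, store the split of $z_i(t)$ and the reward, and end the trial.

   (c) Otherwise set $A_{s+1}=\{i\in A_s:\ \mathrm{est}_i\ge\max_{j\in A_s}\mathrm{est}_j-2\cdot2^{-s}\}$.

3. If all stages were passed, choose the first element of $A_{L+1}$ and store nothing.

*Figure 3: Algorithm SupSplit*

---

**Theorem 1** *For every feature sequence and every $f$, with probability at least $1-\delta$ the regret of SupSplit satisfies*

$$\bar B(T)\le(23\alpha+49L^3)\,L^{5/2}\ \Phi(C).$$

A component shared by all alternatives of a trial does not affect the regret. With one coin flip per trial it disappears from the bound as well. Let $C^-$ be the set of signed sums obtained from $\mathcal Z(t)=\{(z_i(t)-z_j(t))/2:\ 1\le i,j\le K\}$. This set lies in the convex hull of $C$, so $\Phi(C^-)\le\Phi(C)$.

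**Theorem 2** *A randomized variant of SupSplit satisfies, with probability at least $1-\delta$,*

$$\bar B(T)\le2\,(23\alpha+49L^3)\,L^{5/2}\ \Phi(C^-).$$

By (2), the quantity $2\max_{g\in C^-}\operatorname{dist}(g,V)$ is the largest regret that any sequence of choices can suffer when $f\perp V$. Up to logarithms, the learner therefore pays for exploring $V$ and for the stakes outside $V$, and pays nothing for the interference between the two.

**Remark 3** The search in step 1(a) of Split is finite, but we do not know how to perform it in polynomial time. All other steps take polynomial time. If a subspace $V$ is given, no search is needed: with $Q(t)$ fixed, the proof below gives the bound for this $V$. If the search only finds a signed sum whose distance is within a factor $c$ of the maximum, the bounds grow by at most the factor $c$. The only change is to multiply the thresholds in the proof of Lemma 6 by $c^2$.

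The features must be fixed in advance. For features that react to past rewards, and Gaussian noise, Jin (2026) shows that even $\tilde O(\sqrt{dT})$ is unattainable.

### 3.2 Analysis of Algorithm Split

The proof of Theorem 1 runs as follows. Split finds a subspace of small dimension (Lemma 5), and the neglected parts have short signed sums (Lemma 6). The dimension controls the amount of exploration (Lemma 9). The error not covered by the width is essentially $v\cdot b$, where $b$ is built from $f$ and from matrices that decrease over time (Lemma 7). Such matrices lengthen signed sums only by logarithmic factors (Lemma 4), so these errors have a small total (Lemma 8).

We use repeatedly that

$$\sum_r\|g_r\|^2\le\max_{\epsilon_r=\pm1}\Big\|\sum_r\epsilon_rg_r\Big\|^2,\tag{3}$$

which holds because the left side is the average over all signs. For a sequence of vectors $w_1,\dots,w_T$ let

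$$\|(w_t)\|_\pm=\max_{\epsilon_t\in\{-1,0,1\}}\Big\|\sum_t\epsilon_tw_t\Big\|.$$

Call a sequence of symmetric matrices *monotone* if $I\succeq M(1)\succeq\dots\succeq M(T)\succeq0$, and put $M(t)=0$ for $t>T$. For $0\le j<L$ let $N_j$ be the set of odd multiples of $2^j$ in $\{1,\dots,T\}$. For $r\in N_j$ let

$$\mathcal T_r=\{r-2^j+1,\dots,r\},\qquad \Delta_r=M(r)-M(r+2^j).$$

The next lemma is a form of the Rademacher–Menshov argument (compare Kwapień and Pełczyński, 1970).

**Lemma 4** *Let $M(t)$ be monotone and let $g_r=\sum_{t\in\mathcal T_r}w_t$. Then*

$$\Big\|\sum_tM(t)w_t\Big\|\le\sum_{j=0}^{L-1}\Big(\sum_{r\in N_j}g_r'\Delta_rg_r\Big)^{1/2}.\tag{4}$$

*In particular, $\|(M(t)w_t)\|_\pm\le L\,\|(w_t)\|_\pm$.*

**Proof.** Let $t[j]=2^j\lceil t/2^j\rceil$. Since $t[L]=2^L>T$, we have $M(t)=\sum_{j<L}\big(M(t[j])-M(t[j+1])\big)$. The $j$-th term equals $\Delta_r$ if $t\in\mathcal T_r$ for some $r\in N_j$, and is zero otherwise. Hence

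$$\sum_tM(t)w_t=\sum_{j<L}\sum_{r\in N_j}\Delta_rg_r.$$

For fixed $j$ we have $\Delta_r\succeq0$ and $\sum_{r\in N_j}\Delta_r\preceq I$. For a unit vector $y$, the Cauchy–Schwarz inequality gives

$$\sum_ry'\Delta_rg_r\le\Big(\sum_ry'\Delta_ry\Big)^{1/2}\Big(\sum_rg_r'\Delta_rg_r\Big)^{1/2}\le\Big(\sum_rg_r'\Delta_rg_r\Big)^{1/2}.$$

This proves (4). The intervals $\mathcal T_r$, $r\in N_j$, are disjoint, so by (3) each of the $L$ terms in (4) is at most $\|(w_t)\|_\pm$. Applying this to $(\epsilon_tw_t)$ gives the last claim. □

Let $m$ be the final dimension of $V$. It depends only on the feature sequence.

**Lemma 5** *For every $k$ we have $m\le4L\,(k+D_k(C)^2/T)$. Hence $\sqrt{mT}\le2\sqrt L\,\Phi(C)$.*

**Proof.** We may assume $k\le d$. Let $g_1,\dots,g_m$ be the vectors added to $V$, in order, and let $q_1,\dots,q_m$ be their scales. Put $h_j=g_j/\sqrt{q_jT}$ and $\Gamma_j=I+\sum_{i\le j}h_ih_i'$. Then $\|h_j\|^2\le T$, and $h_j$ has distance more than $1$ from the span of its predecessors. The matrix $\Gamma_{j-1}^{-1}$ dominates the projection onto the orthogonal complement of that span. Therefore

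$$\det\Gamma_m=\prod_{j=1}^m\big(1+h_j'\Gamma_{j-1}^{-1}h_j\big)\ge2^m.$$

Let $V^*$ be a $k$-dimensional subspace attaining $D_k=D_k(C)$, and let $Q^*$ project onto its orthogonal complement. Fix a scale $q$. Its blocks, including the last unclosed one, are disjoint, and each contributes at most $q$ vectors. For fixed $n\le q$, take the $n$-th vector of every block that has one. Every sum of these vectors with signs lies in $C$, so by (3) they satisfy $\sum\|Q^*g\|^2\le D_k^2$. Summing over $n$, dividing by $qT$, and summing over the scales gives

$$\sum_j\|Q^*h_j\|^2\le LD_k^2/T.$$

Now apply Hadamard's inequality in an orthonormal basis whose first $k$ vectors span $V^*$. Using the inequality of arithmetic and geometric means for the first $k$ diagonal entries, we get

$$\det\Gamma_m\le(1+mT/k)^k\,e^{LD_k^2/T}\le(4T)^k\,e^{m/4}\,e^{LD_k^2/T}.$$

For $k=0$ the first factor is read as $1$. Thus $m(\ln2-\frac14)\le k\ln(4T)+LD_k^2/T$. The lemma follows from $\ln(4T)\le2L\ln2$. □

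**Lemma 6** *For any choice of $z_t\in\mathcal Z(t)$,*

$$\|(Q(t)z_t)\|_\pm\le\rho:=L\sqrt{(2m+1)T}.$$

**Proof.** Apply (4) with $M(t)=Q(t)$ and $w_t=\epsilon_tz_t$. Fix $j$, and let $\xi_r=g_r'\Delta_rg_r$ for $r\in N_j$. Then

$$\xi_r\le\|Q(r)g_r\|^2\le T^2<2^LT.$$

The sequence $Q(t)$ changes at most $m+1$ times, counting the change to $0$ after trial $T$. Hence at most $m+1$ of the $\xi_r$ are nonzero.

Suppose that no block of scale $q$ is closed in a trial of $\mathcal T_r$. Then $\mathcal T_r$ lies in the block that is open in trial $r$, and the loop 1(a) of that trial ended with $n_q<q$. Since $g_r\in C(\mathcal T_r)$, it follows that $\xi_r\le qT$.

If $m_q$ vectors are added at scale $q$, then at most $m_q/q$ blocks of this scale are closed. So at most $m_q/q$ of the $\xi_r$ exceed $qT$. Consequently

$$\sum_{r\in N_j}\xi_r\le\sum_{r\in N_j}\Big(T\,\mathbf 1\{\xi_r>0\}+\sum_qqT\,\mathbf 1\{\xi_r>qT\}\Big)\le(m+1)T+\sum_qm_qT=(2m+1)T.\qquad\square$$

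### 3.3 Analysis of Algorithm Estimate

The lemmas of this section involve no probability. We use the notation of Figure 2 and put

$$F=\binom ff,\qquad H_l=\lambda_l(\lambda_lI+G)^{-1},\qquad M_l=\lambda_l(\lambda_lI+YY')^{-1}.$$

The entries of $Z'F$ are the values $f\cdot(u_\tau+v_\tau)$ of the stored vectors. The columns of $Z$ have length at most $1$, and $\|F\|\le\sqrt2$. Define

$$p_l=M_lf-J_2H_lF,\qquad b=f+p_L+3\sum_{l=0}^{L-1}M_l\,p_{l+1}.\tag{5}$$

The vector $b$ does not depend on the new pair $(u,v)$.

**Lemma 7** *We have $\mathrm{est}=a\cdot x$ for a vector $a$ that depends only on $Z$, $u$ and $v$. It satisfies $\|a\|\le\sum_{l<L}\sigma_l$ and*

$$\big|f\cdot(u+v)-a\cdot Z'F\big|\le\sqrt2\,\sigma_0+\sqrt2/T+|v\cdot b|.$$

**Proof.** Let $X_l=(\lambda_lI+G)^{-1}-(\lambda_{l+1}I+G)^{-1}$. Then $a=\sum_{l<L}Z'X_lJ_1'\bar u_l$. Diagonalizing $G$ shows that $X_lGX_l\preceq(\lambda_lI+G)^{-1}$, so the $l$-th term of $a$ has length at most $\sigma_l$.

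Put $e_l=J_1H_lF$. If $x$ is replaced by $Z'F$, then $\hat f_l$ becomes $J_1(I-H_l)F=f-e_l$. Therefore

$$a\cdot Z'F=\sum_{l<L}(u-R_l'v)\cdot(e_{l+1}-e_l)=u\cdot(e_L-e_0)-v\cdot\sum_{l<L}R_l(e_{l+1}-e_l).$$

Since $u\cdot e_0=\bar u_0\cdot e_0+v\cdot R_0e_0$, this gives

$$f\cdot(u+v)-a\cdot Z'F=u\cdot(f-e_L)+\bar u_0\cdot e_0+v\cdot\Big[f+R_0e_0+\sum_{l<L}R_l(e_{l+1}-e_l)\Big].\tag{6}$$

The lower block of the identity $(\lambda_lI+G)H_lF=\lambda_lF$ reads

$$YU'e_l+(\lambda_lI+YY')J_2H_lF=\lambda_lf.$$

Multiplying by $(\lambda_lI+YY')^{-1}$ yields $R_le_l=p_l$. From $\lambda_{l+1}=4\lambda_l$ we get $R_l=(I+3M_l)R_{l+1}$, and so $R_le_{l+1}=(I+3M_l)p_{l+1}$. The bracket in (6) therefore telescopes to $b$.

It remains to bound the first two terms of (6). Since $\|G\|\le T$ and $\lambda_L>T^2$, we have $|u\cdot(f-e_L)|\le\|I-H_L\|\,\|F\|\le\sqrt2/T$. By the Cauchy–Schwarz inequality,

$$|\bar u_0\cdot e_0|=|\bar u_0'J_1(I+G)^{-1}F|\le\sigma_0\|F\|\le\sqrt2\,\sigma_0.\qquad\square$$

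Now fix a stage $s$. Let $b(t)$ be the vector (5) computed from the data stored at this stage before trial $t$. It is defined whether or not trial $t$ reaches the stage. Put

$$\beta_s(t)=\sqrt2/T+\max_{z\in\mathcal Z(t)}|Q(t)z\cdot b(t)|.$$

**Lemma 8** *In every run and for every stage, $\sum_t\beta_s(t)\le\sqrt2+8L^3\rho$.*

**Proof.** Choose $w_t=\pm Q(t)z_t$ so that $w_t\cdot b(t)$ equals the maximum in $\beta_s(t)$. By Lemma 6, $\|(w_t)\|_\pm\le\rho$. Stored data are never removed or changed, so all the sequences $M_l(t)$ and $H_l(t)$ are monotone. By (5),

$$\begin{aligned}\sum_tw_t\cdot b(t)={}&f\cdot\sum_tw_t+f\cdot\sum_tM_L(t)w_t-F\cdot\sum_tH_L(t)J_2'w_t\\&+3\sum_{l<L}\Big[f\cdot\sum_tM_{l+1}(t)M_l(t)w_t-F\cdot\sum_tH_{l+1}(t)J_2'M_l(t)w_t\Big].\end{aligned}$$

The map $J_2'$ is an isometry, and by Lemma 4 each monotone factor multiplies $\|\cdot\|_\pm$ by at most $L$. The right side is thus at most

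$$\rho\,\big[1+(1+\sqrt2)L+3(1+\sqrt2)L^3\big]\le8L^3\rho,$$

where we used $L\ge2$. □

The last lemma of this section shows that the neglected parts cause no additional exploration.

**Lemma 9** *Fix a stage $s$, and let $\mathrm{width}(t)$ be the width that caused trial $t$ to be stored there. Then at the end of every run*

$$\sum_{t\in\Psi^{(s)}}\mathrm{width}(t)^2\le2\alpha^2L^3m.$$

**Proof.** Fix $l$ and consider the potential

$$\Pi=\ln\det(I+G/\lambda_l)-\ln\det(I+YY'/\lambda_l),$$

which is initially zero. When $w=\binom uv$ is about to be stored, put

$$c_1=w'(\lambda_lI+G)^{-1}w\le1,\qquad c_2=v'(\lambda_lI+YY')^{-1}v.$$

The matrix $J_1(\lambda_lI+G)^{-1}J_1'$ is the inverse of the Schur complement of the block $\lambda_lI+YY'$. Block inversion therefore gives $c_1=c_2+\sigma_l^2$. So storing $w$ increases $\Pi$ by

$$\ln\frac{1+c_1}{1+c_2}\ge\frac{\sigma_l^2}{1+c_1}\ge\frac{\sigma_l^2}2.$$

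All columns of $U$ lie in the final subspace $V$. By Fischer's determinant inequality,

$$\Pi\le\ln\det(I+UU'/\lambda_l)\le m\ln(1+T)\le mL.$$

Hence the sum of $\sigma_l^2$ over the stored trials is at most $2mL$. Finally, $\mathrm{width}^2\le\alpha^2L\sum_{l<L}\sigma_l^2$. □

### 3.4 Analysis of the Master Algorithm

**Lemma 10** *With probability at least $1-\delta$, every estimate computed in any trial $t$ at any stage $s$ satisfies*

$$|\mathrm{est}_i-f\cdot z_i(t)|\le\mathrm{width}_i+\beta_s(t).$$

**Proof.** Draw $L+1$ independent copies of the table of all rewards. If a trial ends at stage $s$, give the learner the reward from copy $s$, using copy $L+1$ for step 3. The stage and the choice in a trial are determined by the earlier observations, so this does not change the distribution of the run.

Fix $s$ and condition on the copies $1,\dots,s-1$. The stages below $s$ use only their own data. So it is now determined which trials reach stage $s$, and with which sets $A_s$. The widths do not depend on the stored rewards. By induction on $t$, the trials and vectors stored at stage $s$ are therefore determined as well.

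For each estimate at stage $s$, the vector $a$ of Lemma 7 is thus fixed, while $x$ has independent entries in $[-1,1]$ and mean $Z'F$. By Hoeffding's inequality,

$$|a\cdot(x-Z'F)|\le\|a\|\sqrt{2\ln(2KTL/\delta)}$$

fails with probability at most $\delta/(KTL)$. A union bound over $i$, $t$ and $s$, together with Lemma 7, proves the claim. □

**Proof of Theorem 1.** Write $\Phi=\Phi(C)$. If $\Phi<\sqrt T$, then $\Phi=D_0(C)$, and by (2) any choices have regret at most $2\Phi$. So assume $\Phi\ge\sqrt T$, and assume the event of Lemma 10.

Fix a trial, and let $\mu_i=f\cdot z_i(t)$ and $\mu_s^*=\max_{i\in A_s}\mu_i$. If the trial passes stage $s$, then all estimates of that stage are accurate to within $2^{-s}+\beta_s(t)$. This has two consequences.

First, every $i\in A_{s+1}$ satisfies

$$\mu_i\ge\mu_s^*-4\cdot2^{-s}-2\beta_s(t).$$

Second, $\mu_{s+1}^*\ge\mu_s^*-2\beta_s(t)$. This is clear if a best element of $A_s$ survives. If it does not, its estimate is more than $2\cdot2^{-s}$ below the largest estimate. The alternative with the largest estimate then has mean at least $\mu_s^*-2\beta_s(t)$, and it survives.

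Together these give

$$\mu_1^*-\mu_i\le8\cdot2^{-s}+2\sum_{s'<s}\beta_{s'}(t)\qquad\text{for all }i\in A_s,\tag{7}$$

where the case $s=1$ is trivial.

Every trial stored at stage $s$ had width greater than $2^{-s}$. So Lemma 9 gives $4^{-s}|\Psi^{(s)}|\le2\alpha^2L^3m$. Since the sets $\Psi^{(s)}$ are disjoint,

$$\sum_{s=1}^L2^{-s}|\Psi^{(s)}|\le\sum_{s=1}^L\sqrt{2\alpha^2L^3m\,|\Psi^{(s)}|}\le\alpha L^2\sqrt{2mT}.$$

For the trials that reach step 3, the first term of (7) adds up to at most $8\cdot2^{-L-1}T\le4$. Summing (7) over all trials and using Lemma 8, we obtain

$$\bar B(T)\le8\alpha L^2\sqrt{2mT}+16L^4\rho+2\sqrt2\,L+4.$$

By Lemma 5 we have $\sqrt{mT}\le2\sqrt L\,\Phi$, and hence $\rho\le L\sqrt{8L+1}\,\Phi\le3L^{3/2}\Phi$. Also $2\sqrt2\,L+4\le L^{11/2}\Phi$. Substituting these bounds proves the theorem. □

**Proof of Theorem 2.** We cancel the common component by randomization, as Greenewald et al. (2017) and Krishnamurthy et al. (2018) do. Run Split on the sets $\mathcal Z(t)$ of halved differences. At stage $s$ let $j$ be the first element of $A_s$, and use $(z_i(t)-z_j(t))/2$ in place of $z_i(t)$. When step 2(b) selects $i$, flip a fair coin. On heads choose $i$ and store $x_i(t)$. On tails choose $j$ and store $-x_j(t)$.

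The stored number lies in $[-1,1]$ and has mean $f\cdot(z_i(t)-z_j(t))/2$. Lemmas 5 to 10 therefore hold for these vectors with $C^-$ in place of $C$. In the proof of Lemma 10, each copy of the reward table receives its own coins.

The estimates now approximate $(\mu_i-\mu_j)/2$, and step 2(c) is unaffected by the common shift $\mu_j/2$. So (7) holds with its left side halved. Both $i$ and $j$ belong to $A_s$, and the rest of the proof bounds $\bar B(T)/2$. □

## 4. A Matching Lower Bound for Every Convex Body

The next theorem shows that the widths capture all that a convex set containing the signed sums can tell us about the regret. Its proof finds an ordinary bandit problem inside the set. It uses a basis of maximal volume, as in the barycentric spanners of Awerbuch and Kleinberg (2008), followed by the averaging argument of Auer et al. (2002). For kernel bandits with a fixed set of alternatives, Ma and Scarlett (2026) give a related lower bound in terms of the information gain.

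**Theorem 11** *Let $\mathcal C=-\mathcal C$ be a nonempty compact convex subset of the ball of radius $T$, and let $K\ge2+2\Phi(\mathcal C)^2/T$. There is a feature sequence whose signed sums lie in $\mathcal C$ and which has the following property. For every algorithm, even one that is randomized and knows the sequence, there is an $f$ such that with rewards in $\{-1,1\}$*

$$\mathbf E[\bar B(T)]\ge\Phi(\mathcal C)/32.$$

Since $\Phi(\mathcal C)\le T$, the value $K=2T+2$ is always sufficient. Together with Theorem 1 for $\delta=1/T$, this shows that the minimax regret over the sequences with signed sums in $\mathcal C$ is $\Phi(\mathcal C)$ up to a power of $\ln T$. This holds for every $K$ that satisfies the hypothesis and is polynomial in $T$.

**Proof.** Write $D_k=D_k(\mathcal C)$ and $\Phi=\Phi(\mathcal C)$, and assume $\Phi>0$. Let $n\ge1$ be minimal with $D_n\le\sqrt{nT}$. Then $n\le T$, $\Phi\le2\sqrt{nT}$, and $D_{n-1}>\sqrt{(n-1)T}$. As the widths are nonincreasing, $\Phi\ge\sqrt{(n-1)T}$, and hence $K\ge2n$.

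Choose $g_1,\dots,g_n\in\mathcal C$ spanning a parallelepiped of maximal $n$-dimensional volume. This volume is positive because $D_{n-1}>0$. By maximality, $g_j$ is a point of $\mathcal C$ farthest from the span of the other $n-1$ vectors. Its distance from that span is therefore at least $D_{n-1}$.

In every trial offer the $2n$ vectors $\pm g_j/T$, and give the remaining alternatives the zero vector. By convexity all signed sums lie in $\mathcal C$. Let

$$\eta=\min\big\{D_{n-1}/T,\ \tfrac14\sqrt{n/T}\big\}.$$

For each $j$ there is an $f_j$ with $\|f_j\|\le1$, $f_j\cdot g_j/T=\eta$, and $f_j\cdot g_i=0$ for $i\ne j$. Under $f=\epsilon f_j$, where $\epsilon=\pm1$, every choice other than $\epsilon g_j/T$ has regret at least $\eta$.

Let $N_{j,\epsilon}$ count the choices of $\epsilon g_j/T$. Write $\mathbf E_{j,\epsilon}$ and $\mathbf E_0$ for expectations under $f=\epsilon f_j$ and $f=0$. Since $-\frac12\ln(1-\eta^2)\le\eta^2$, the chain rule bounds the Kullback–Leibler divergence of the run under $0$ from the run under $\epsilon f_j$ by $\eta^2\,\mathbf E_0[N_{j,1}+N_{j,-1}]$. By the inequalities of Pinsker and Jensen,

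$$\frac1{2n}\sum_{j,\epsilon}\mathbf E_{j,\epsilon}[N_{j,\epsilon}]\le\frac T{2n}+T\sqrt{\frac{\eta^2T}{2n}}\le\frac{3T}4.$$

So some $\epsilon f_j$ gives expected regret at least $\eta T/4$. If $n\ge2$, then $\eta T=\sqrt{nT}/4\ge\Phi/8$. If $n=1$, then $\eta T=\min\{D_0,\sqrt T/4\}\ge\Phi/8$, because $\Phi\le\min\{D_0,2\sqrt T\}$. □

## 5. Comparison with Earlier Bounds

Let $\nu_j(\cdot)$ denote the $j$-th largest eigenvalue of a matrix, with $\nu_j=0$ for $j>d$. The following estimates are proved in Appendix A.

**Proposition 12**

*(a) For every feature sequence, $\Phi(C)\le4\sqrt{\gamma T}$.*

*(b) Let $S=\sum_{t,i}z_i(t)z_i(t)'$. Then $D_k(C)\le\sqrt{T\,\nu_{k+1}(S)}$. In particular $\Phi(C)\le2K^{1/4}T^{3/4}$.*

*(c) Let $z_i(t)=c_i(t)+\zeta_i(t)$, where the tuples $(\zeta_1(t),\dots,\zeta_K(t))$ are independent over $t$ and satisfy $\mathbf E\,e^{y\cdot\zeta_i(t)}\le e^{y'\Sigma y/2}$ for all $y$. Let the $c_i(t)$ lie in a subspace of dimension $k_0$. They and the subspace may depend on all the $\zeta_i(t)$. Then for each $k$, with probability at least $1-\delta$,*

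$$D_{k_0+k}(C)\le\sqrt{2T\operatorname{tr}\Sigma}+2T\sqrt{\nu_{k+1}(\Sigma)\ln(2K/\delta)}.$$

By (a) and (b), Theorem 1 implies, up to logarithms, both the information gain bound and the bound $K^{1/2}T^{3/4}$, the latter with a better power of $K$.

Part (c) shows a polynomial gain on features with a decaying spectrum. Let $k_0$ be constant and $\nu_j(\Sigma)\le j^{-\kappa}$ for a fixed $\kappa>1$. Taking $k=\lceil T^{1/(\kappa+1)}\rceil$ gives

$$\bar B(T)=\tilde O\big(T^{(\kappa+2)/(2\kappa+2)}\big),$$

with logarithmic dependence on $K$. No lower bound on any covariance is assumed, and the alternatives of a trial may depend on each other arbitrarily.

With this decay the information gain can be of order $T^{1/\kappa}$, which leads to the bound $T^{(\kappa+1)/(2\kappa)}$. The misspecification bound $\sqrt{kT}+\sqrt k\cdot k^{-\kappa/2}T$ leads to the same exponent. The reduction to regression carries the factor $\sqrt K$, which makes it trivial for $K\ge T$. So with many alternatives and $\kappa$ close to $1$, the earlier bounds are nearly linear in $T$, while ours is $\tilde O(T^{3/4})$.

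**Remark 13** Theorem 1 does not follow from any bound in terms of the Gram matrices of the offered vectors. Let $d=T$ and $K=2T$. In trial $t$ offer the columns of an orthogonal matrix $O_t$ and their negatives. Whatever the $O_t$ are, $\sum_iz_i(t)z_i(t)'=2I$ in every trial.

If all $O_t$ are equal, the proof of Theorem 11 with $n=T$ shows that every algorithm has expected regret at least $T/16$ for some $f$. If the $O_t$ are independent and uniformly distributed, then (c) applies with $\Sigma=I/T$ and gives $\Phi(C)=\tilde O(\sqrt T)$. In the second case an adversary may further halve the features and add arbitrary vectors of length at most $1/2$ from a hidden $k_0$-dimensional subspace. The regret of SupSplit is then still $\tilde O(\sqrt{k_0T})$.

## 6. Conclusion

Up to logarithmic factors, the directions that a learner neglects cost no more than their total value under one weight vector. The regret is then governed by the Kolmogorov widths of the signed sums of the features. The confidence intervals behind this result need not hold in any particular trial. It is enough that their errors are obtained from a fixed vector through matrices that decrease over time.

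Three questions remain. We do not know whether a suitable subspace can be found in polynomial time. We have not tried to optimize the logarithmic factors. Finally, Theorem 11 concerns the hardest sequence for a given convex set, and an individual sequence may be easier.

## Appendix A. Proof of Proposition 12

**(a)** Put $\Gamma_0=I$. Choose $z_t\in\mathcal Z(t)$ maximizing $z'\Gamma_{t-1}^{-1}z$, and put $\Gamma_t=\Gamma_{t-1}+z_tz_t'$. Since $c\le2\ln(1+c)$ on $[0,1]$,

$$\sum_t\max_iz_i(t)'\Gamma_T^{-1}z_i(t)\le\sum_tz_t'\Gamma_{t-1}^{-1}z_t\le2\ln\det\Gamma_T\le2\gamma.$$

Let $V$ be spanned by the eigenvectors of $\Gamma_T$ with eigenvalue at least $2$. Then $\dim V\le\gamma/\ln2$ and $\operatorname{dist}(z,V)^2\le2z'\Gamma_T^{-1}z$ for all $z$. Thus

$$\sum_t\max_i\operatorname{dist}(z_i(t),V)^2\le4\gamma.$$

By the Cauchy–Schwarz inequality every signed sum is within $2\sqrt{\gamma T}$ of $V$, which proves (a).

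This also shows that (1) is at most $6\gamma$. Conversely, Hadamard's inequality gives $\gamma\le\dim V\cdot\ln(1+T)+\sum_t\max_i\operatorname{dist}(z_i(t),V)^2$ for every $V$.

**(b)** Let $V$ be spanned by the first $\min\{k,d\}$ eigenvectors of $S$. For $y\perp V$ with $\|y\|\le1$,

$$\sum_t\max_i|y\cdot z_i(t)|\le\sqrt{T\,y'Sy}\le\sqrt{T\,\nu_{k+1}(S)}.$$

Now use $\nu_{k+1}(S)\le KT/(k+1)$ and take $k=\lfloor\sqrt{KT}\rfloor$.

**(c)** Let $Q$ project onto the orthogonal complement of the first $\min\{k,d\}$ eigenvectors of $\Sigma$, and let $\nu=\nu_{k+1}(\Sigma)$. If $\nu=0$, then $Q\zeta_i(t)=0$ almost surely and the claim is clear. Otherwise fix alternatives $i_t$ and signs $\epsilon_t=\pm1$, and put $g=Q\sum_t\epsilon_t\zeta_{i_t}(t)$.

Following Hsu et al. (2012), we introduce an independent standard Gaussian vector $\omega$ and find

$$\mathbf E\,e^{\|g\|^2/(4T\nu)}=\mathbf E\,e^{\omega\cdot g/\sqrt{2T\nu}}\le\mathbf E\,e^{\omega'Q\Sigma Q\omega/(4\nu)}=\prod_{j>k}\Big(1-\frac{\nu_j(\Sigma)}{2\nu}\Big)^{-1/2}\le e^{\operatorname{tr}\Sigma/(2\nu)}.$$

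Apply Markov's inequality and a union bound over the $(2K)^T$ choices. With probability at least $1-\delta$, all these vectors satisfy

$$\|g\|^2\le2T\operatorname{tr}\Sigma+4T^2\nu\ln(2K/\delta).$$

By convexity the same holds when some $\epsilon_t$ are zero. The claim follows by taking for $V$ the span of these eigenvectors and all the $c_i(t)$. □
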